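# The Price of Beating a Convex Surrogate: Optimal Time–Accuracy Trade-offs for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a convex surrogate over linear predictors tolerates adversarial label noise at a rate comparable to the margin $\gamma$. We determine how much computation is needed to tolerate more. Suppose the best $\gamma$-margin halfspace in dimension $d$ errs at rate $\eta$, where $d$, $1/\gamma$ and $1/\eta$ are polynomially related. Under the randomized Exponential Time Hypothesis, the optimal time to find an accurate halfspace is
$$\exp\big(T^{1\pm o(1)}\big),\qquad T=\min\{\eta d,\ (\eta/\gamma)^2\},$$
whenever $T$ is polynomially large. The lower bound holds even for error $1/2-o(1)$, and even if the learner may output any Boolean function of $\eta^{-\xi}$ halfspaces, for a small constant $\xi>0$. It follows that proper learning with approximation ratio $\alpha=\gamma^{-a}$ takes time $\exp((\alpha\gamma)^{-2\pm o(1)})$ for every $a\in(0,1)$. A matching lower bound was previously known only for constant $\alpha$. The main step is a reduction from 3SAT to sparse solutions of real linear systems that has an arbitrary polynomial gap, a witness of almost linear size, and nearly optimal tolerance to small coordinates.

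## 1 Introduction

A surrogate loss is useful when minimizing it over a tractable hypothesis set gives a small classification error. Mohri and Zhong [21] construct smooth *linear-core* surrogates with linear $\mathcal H$-consistency bounds. For linear hypothesis sets, such bounds contain a minimizability gap, which can be large even when a nearly perfect halfspace exists. What survives is an approximation guarantee: the error is at most $O(1/\gamma)$ times the best $\gamma$-margin error. No convex loss over linear predictors improves this ratio by more than a constant [4].

This raises the question of what a better guarantee costs, for any loss or any algorithm. Diakonikolas, Kane and Manurangsi [12] gave a proper learner with ratio $\alpha$ and running time $\exp(\tilde O((\alpha\gamma)^{-2}))$. They proved it optimal for constant $\alpha$. For polynomially large $\alpha$, they obtained a superpolynomial lower bound under the Sliding Scale Conjecture, for one unspecified exponent. We prove that their running time is optimal at every polynomial ratio (Table 1).

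**Table 1.** Lower bounds for proper learning with margin $\gamma$.

| Source | Ratio $\alpha$ | Time required | Assumption |
|---|---|---|---|
| [12] | constant | $\exp(\gamma^{-2+o(1)})$ | randomized ETH |
| [12] | $\gamma^{-1/\mathrm{polyloglog}(1/\gamma)}$ | superpolynomial | NP $\ne$ RP |
| [12] | $\gamma^{-a}$, some $a>0$ | superpolynomial | NP $\ne$ RP, Sliding Scale |
| **Here** | $\gamma^{-a}$, **every** $a\in(0,1)$ | $\exp((\alpha\gamma)^{-2+o(1)})$ | randomized ETH |

Our proof is closest to recent polynomial-factor NP-hardness results for coding and lattice problems [18, 22, 25]. NP-hardness does not determine a running time, since any polynomial blow-up in a reduction changes the exponent. We therefore need a witness of size $N^{1+o(1)}$ for a formula of size $N$, while the gap is an arbitrary power of $N$. Section 6 compares the results.

**Contributions and organization.**

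- *Localized surrogate minimization (Section 3).* A linear-core surrogate, minimized after a short guess, attains the trade-off of [12].
- *Sparse solutions of linear systems (Section 4).* We give the almost linear reduction (Theorem 4.6). This is the main technical result.
- *Binary classification (Section 5).* We deduce the optimal running time as a function of noise rate, margin and dimension (Theorem 5.1), and as a function of the approximation ratio (Corollary 5.2).

## 2 Preliminaries

Examples $(x,y)$ satisfy $x\in\mathbb R^d$, $\|x\|_2\le1$ and $y\in\{\pm1\}$. Write $\mathrm{err}(h)=\mathbb P[h(x)\ne y]$ and
$$\mathrm{OPT}_\gamma=\inf_{\|w\|_2\le1}\mathbb P[y\langle w,x\rangle\le\gamma].$$
A learner is *proper* if it outputs a halfspace. It has *ratio* $\alpha$ if, with probability at least $2/3$, its error is at most $\alpha\,\mathrm{OPT}_\gamma+\epsilon$. Running times include evaluation of the hypothesis and omit a polynomial in the bit length of an example. Logarithms are binary.

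**Complexity assumption.** The randomized Exponential Time Hypothesis (ETH), in its sparsified form [19], says that no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$.

**Cited results.** The reduction uses two theorems.

*Short PCPs* [6, 13, 23]. A 3-CNF with $N$ clauses can be mapped in polynomial time to a 3-CNF with at most $N'$ variables and clauses, where $N\le N'\le N(\log N)^{O(1)}$ and each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates $\Omega(N')$ output clauses.

*Lossless expanders* [17, Theorem 3.3]. Let $P\in\mathbb F_q[X]$ be irreducible of degree $n$. For $\deg f<n$ and $t\in\mathbb F_q$, put
$$H_t(f)=\big((f^{h^i}\bmod P)(t)\big)_{0\le i<k}.$$
Every set $S$ of at most $h^k$ such polynomials satisfies
$$\sum_t|H_t(S)|\ge\big(q-(n-1)(h-1)k\big)|S|.$$
When $q$ and $h$ are powers of two, $H_t$ is $\mathbb F_2$-linear, and $P$ can be found in deterministic polynomial time [24].

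## 3 Localized Surrogate Minimization

Take the one-sided linear-core function of [21] with base $\Phi(u)=(1+u)_+^2/2$. It is $\phi(u)=3/2-u$ for $u\le1$ and $\phi(u)=(2-u)_+^2/2$ for $u>1$. Set
$$\ell(w,x,y)=\tfrac23\,\phi\big(4y\langle w,x\rangle/\gamma-2\big).$$
The running time below is that of [12], up to logarithmic factors in the exponent. We include a short proof to show that a smooth surrogate attains it.

**Proposition 3.1.** *For $\gamma\le\lambda\le1$, there is a proper learner with ratio $13\lambda/\gamma$ and running time $\mathrm{poly}(d)\,(2/(\epsilon\gamma))^{O(1/\lambda^2)}$.*

*Proof.* Draw $n=\mathrm{poly}(1/(\epsilon\gamma))$ examples. Let $w^*$ minimize the empirical $\gamma$-margin error, with value $\hat\eta$.

Start from $w_0=0$. While some example has $|\langle w^*-w_0,x_i\rangle|>\lambda$, add the appropriate one of $\pm\lambda x_i$ to $w_0$. Each step decreases $\|w^*-w_0\|_2^2$ by at least $\lambda^2$. So the final $w_0$ is one of $(2n+1)^{\lceil1/\lambda^2\rceil}$ candidates, which we enumerate.

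For each candidate, minimize the sum of $\ell$ over the examples with $|\langle w_0,x_i\rangle|\le3\lambda$, subject to $\|w\|_2\le1$ and $|\langle w-w_0,x_i\rangle|\le2\lambda$ for all $i$. This is a convex program. Return the solution with the smallest empirical $\gamma/2$-margin error.

For the correct candidate, $w^*$ is feasible. On an omitted example, every feasible $w$ has the same sign as $w^*$ and satisfies $|\langle w,x_i\rangle|>\gamma$. On a retained example, $\ell$ dominates the $\gamma/2$-margin loss. There $\ell(w^*,x_i,y_i)$ is at most $13\lambda/\gamma$, and it vanishes unless $w^*$ makes a $\gamma$-margin error.

The empirical $\gamma/2$-margin error of the output is therefore at most $13\lambda\hat\eta/\gamma$, plus the optimization error. Hoeffding's inequality and the margin generalization bound [3] complete the proof. ∎

## 4 Sparse Solutions of Linear Systems

The reduction asks for tables describing the distributions of certain linear functions of an assignment. An honest table is a point mass. A dishonest one may have arbitrary real entries. We show that if most tables are sparse, they reveal a satisfying assignment. We first do this with very large tables, and then shrink them until their size barely exceeds the sparsity we wish to exclude.

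Write $\mathbb F=\mathbb F_2$, and fix $p\in(0,1)$. A *table* is a real function $\mu$ on a finite set. It is *$K$-sparse* if it has at most $K$ nonzero entries. Its *weight* and its pushforward under a map $\pi$ are
$$W(\mu)=\sum_x|\mu(x)|^p,\qquad (\pi_*\mu)(\rho)=\sum_{x:\,\pi x=\rho}\mu(x).$$
Weight is subadditive and does not increase under pushforward. For $\mu\ne0$, let $\hat\mu$ be the probability distribution $|\mu|^p/W(\mu)$. Implied constants may depend on $p$ and on other fixed parameters.

### 4.1 Lifts and Sketches

A map that loses little weight is almost invertible. This is where we need $p<1$.

**Lemma 4.1 (Lifting).** *Let $\mu,\mu'$ be nonzero tables. Put $\beta=W(\mu)-W(\pi_*\mu)$ and $\beta'=W(\pi_*\mu-\mu')$. Define the lift $g(\rho)$ to be a maximizer of $|\mu|$ on $\pi^{-1}(\rho)$, and arbitrary if that set is empty. Then:*

1. *The weight of $\mu$ on $\{x:g(\pi x)\ne x\}$ is at most $\beta/(1-p)$.*
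2. $W(g_*\mu'-\mu)\le2\beta/(1-p)+\beta'$.
3. $\mathrm{TV}(\pi_*\hat\mu,\hat\mu')\le(\beta+\beta')/W(\mu)$.

*Proof.* For $s\ge a\ge0$, concavity gives $(s+a)^p\le s^p+pa^p$. A fiber with absolute values $a_1\ge a_2\ge\cdots$ therefore loses weight at least $(1-p)\sum_{i\ge2}a_i^p$. This proves (1).

Moving those entries to the maximizer changes $\mu$ by at most twice their weight. This gives (2).

The $\ell_1$ distance between $\pi_*(|\mu|^p)$ and $|\mu'|^p$ is at most $\beta+\beta'$. Normalizing gives (3). ∎

A family $(h_t:\Omega\to\Omega')_{t\in[D]}$ is *$(K,\varepsilon)$-lossless* if $\mathbb E_t|h_t(S)|\ge(1-\varepsilon)|S|$ whenever $|S|\le K$. We call $t$ the *seed*, and it is always uniform.

The family is a *$(K,\varepsilon)$-sketch* if
$$\mathbb E_t\,W(h_{t*}\mu)\ge(1-\varepsilon)W(\mu)$$
for every $n$, every finite set $\Theta$ and every $K$-sparse table $\mu$ on $\Theta\times\Omega^n$. Here $h_t$ fixes the $\Theta$ coordinate and acts on the other $n$ coordinates with the same seed.

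**Lemma 4.2.** *For $K\ge2$, a $(K,\varepsilon)$-lossless family is a $(K,4\varepsilon\log K)$-sketch.*

*Proof.* Order at most $K$ elements of $\Omega$ by masses $\omega_1\ge\omega_2\ge\cdots\ge0$. Call an element *shadowed* if an earlier one has the same image. Among the first $k$ elements, the expected number shadowed is at most $\varepsilon k$. It is zero for $k=1$, so it is also at most $2\varepsilon(k-1)$. Summation by parts bounds the expected shadowed mass by both
$$\varepsilon\sum_i\omega_i\qquad\text{and}\qquad2\varepsilon\sum_{i\ge2}\omega_i.\tag{1}$$

Let $S\subseteq\Theta\times\Omega^n$ have at most $K$ elements. For each value of the $\Theta$ coordinate, arrange the corresponding elements in a prefix tree. At every vertex, order the children by the number of elements below them.

An element passes through a child other than the first at most $\log K$ times. By the second bound in (1), the expected number of elements that pass through a shadowed child is at most $2\varepsilon|S|\log K$. The remaining elements have distinct images, as one sees at the first coordinate where two of them differ. So the coordinatewise family is $(K,2\varepsilon\log K)$-lossless.

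Apply the first bound in (1) to this family, with masses $|\mu(x)|^p$. Pushforward loses at most twice the shadowed mass. ∎

The bound does not depend on $n$. This will keep the reduction almost linear.

**Lemma 4.3 (Linear sketches).** *Fix $\delta\in(0,1)$. Given $A,K\ge2$ and $\varepsilon\le1/2$, the following can be constructed in time $\mathrm{poly}(A,\log K,1/\varepsilon)$.*

1. *A $(K,\varepsilon)$-sketch of linear maps $\mathbb F^A\to\mathbb F^e$, with $D=O(A\log^2K/\varepsilon)$ divisible by $A$ and $e=O(\log K\log D)$.*
2. *Matrices $B_t\in\mathbb F^{e\times A}$ such that $(\sigma,x)\mapsto\sigma+B_tx$ is a $(K,\varepsilon)$-sketch on $\mathbb F^e\times\mathbb F^A$, with $D=(A\log K/\varepsilon)^{O(1)}$ and $e\le(1+\delta)\log K+2\log D$.*

*Proof.* Embed $\mathbb F^n$ as coefficient vectors in the expander of Section 2. Choose the least $j$ with $2^j\ge8n\lceil\log K\rceil^2/\varepsilon$. For an integer $u\ge1$, take $h=2^u$, $D=q=2^{u+j}$ and $k=\lceil(\log K)/u\rceil$. The maps $H_t$ are $(K,\varepsilon/(8\log K))$-lossless and have $e'=k(u+j)$ output bits.

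For (1), take $n=A$ and $u=1$. Discard fewer than $A$ seeds to obtain divisibility. This at most doubles the loss, and Lemma 4.2 applies.

For (2), take $u=\lceil j/\delta\rceil$, so that $e'\le(1+\delta)\log K+\log D$. Put $e=e'+\log D$. Choosing $n=A+\lceil c_\delta\log(AK/\varepsilon)\rceil$, with $c_\delta$ a large constant, ensures $n\ge A+e$.

We find an $e$-dimensional subspace $U\subseteq\mathbb F^n$ with $H_t(U)=H_t(\mathbb F^n)$ for all $t$. Start from $U=0$. Let $d_t$ be the codimension of $H_t(U)$ in $H_t(\mathbb F^n)$. Adding a random vector to $U$ halves $\sum_t(2^{d_t}-1)$ in expectation. The method of conditional expectations, using Gaussian elimination, finds a vector that does at least as well. After $e$ steps the sum is less than one, hence zero. Enlarge $U$ to dimension $e$ if necessary.

Choose an $A$-dimensional subspace $U'$ with $U\cap U'=0$. Choose linear maps $B_t:U'\to U$ with $H_tB_tx=H_tx$. Then $H_t(\sigma+x)=H_t(\sigma+B_tx)$ for $\sigma\in U$ and $x\in U'$. So every collision of $(\sigma,x)\mapsto\sigma+B_tx$ is a collision of $H_t$. Apply Lemma 4.2. ∎

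### 4.2 A System of Almost Linear Size

A *system* consists of three kinds of objects:

- *nodes* $v$, each with a label space $\mathbb F^{L_v}$;
- *arrows* $v\to v'$, each with a linear map $\pi$ between the label spaces;
- *checks*, each a predicate on at most three coordinates of one label.

Its *width* is $\max_vL_v$. Its *degree* is the largest number of checks and outgoing arrows at a node. It is *satisfiable* if some labeling respects all arrows and checks.

A *$(K,\varepsilon)$-solution* chooses a finite set $\Theta$ of *tags* and declares each node present or absent. It gives each present node a nonzero $K$-sparse table $\mu_v$ on $\Theta\times\mathbb F^{L_v}$. Arrows leave tags unchanged. We require
$$W(\pi_*\mu_v-\mu_{v'})\le\varepsilon W(\mu_v)$$
for each arrow between present nodes. For each check at a present node $v$, the violating labels must have weight at most $\varepsilon W(\mu_v)$.

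Let $\Lambda=\log N$. Call a quantity *moderate* if it is at most $\exp(\sqrt\Lambda\,(\log\Lambda)^{O(1)})$. Moderate quantities are $N^{o(1)}$.

**Proposition 4.4.** *Let $2\le K\le N^{O(1)}$. A 3-CNF with $N$ clauses can be mapped in polynomial time to a system with $N^{1+o(1)}$ nodes and moderate width and degree. If the formula is satisfiable, so is the system. Otherwise, for some $\varepsilon_1$ with $1/\varepsilon_1$ moderate, every $(K,\varepsilon_1)$-solution has at least $N^{1-o(1)}$ absent nodes.*

**Proof idea.** Lay the formula out on a grid and sketch it along every axis. Sparsity lets us lift a label from a point to a line and move it to another point. Tables on planes force these moves to commute, so a single starting label determines a global assignment.

*Proof.* **Step 1: Routing.** Apply the short PCP. Put $m=\lceil\sqrt\Lambda\rceil$ and $A=\lceil(N')^{1/m}\rceil$, so that $A^m\le2N'$ for large $N$. Place the variables injectively in $[A]^m$, and do the same for the clauses.

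We use the classical routing argument of [5]: a permutation of $[A]^m$ is a product of $2m-1$ permutations that each change one coordinate. Indeed, the permutation defines an $A$-regular bipartite multigraph between source and destination lines in direction 1. Color its edges with $A$ colors. Move each point to the layer given by its color, recurse within the layers, and then correct the first coordinate.

The variable–clause graph is a union of $O(1)$ matchings. We can therefore join each variable to each of its clauses by an axis-parallel walk, with $O(m)$ visits to any grid point in total.

Give each point $O(m)$ bits, one for its variable and one for each visit. Impose equality checks along every walk, starting from the variable's bit. Check each clause on the final bits of its walks. Assign every check to an axis-parallel line containing its bits. Each line receives $O(mA)$ checks.

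**Step 2: The system.** Let $\varepsilon_0=\Lambda^{-3}$. Take a $(K,\varepsilon_0)$-sketch $H_t$ from Lemma 4.3(1), and define
$$G_t(x)=(H_tx,\ x_{t\bmod A}).$$
This is again a $(K,\varepsilon_0)$-sketch, and $D=A\Lambda^{O(1)}$.

The nodes are the points, axis-parallel lines and axis-parallel planes of $[D]^m$. The intended label of a node is computed from the array of bits in Step 1. Apply $G_{t_j}$ along each axis $j$ on which the node has a fixed coordinate $t_j$, and leave its free axes unchanged. The label space consists of all arrays of the resulting shape.

Arrows go from planes to their lines and from lines to their points. Each applies one more map $G_{t_j}$. They commute, so we write $x|_u$ for the image of a label $x$ at a smaller node $u$.

Selecting the last output coordinate of $G_{t_j}$ on every fixed axis gives coordinates of a line label that describe one line of $[A]^m$. Attach that line's checks to these coordinates. In the same way, the label of a point $t$ describes the bits at $t\bmod A$.

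There are $O(m^2D^m)=N^{1+o(1)}$ nodes. The width is $A^2\Lambda^{O(m)}$ and the degree is $O(D+mA)$, and both are moderate. A satisfying assignment gives a satisfying labeling.

**Step 3: Transport.** Take $\varepsilon_1=\varepsilon_0/(mA)$. Suppose a $(K,\varepsilon_1)$-solution has at most $\varepsilon_0D^{m-2}=N^{1-o(1)}$ absent nodes. Give the absent nodes arbitrary nonzero tables. From now on labels include their tags. Let $g_{l,u}$ be the lift from a point $u$ to a line $l$.

Consider a uniformly random arrow $v\to v'$ with prescribed directions. Its ends are present except with probability $O(\varepsilon_0)$, and the seed defining $v'$ is uniform given $v$. By the sketch property and Lemma 4.1, the following quantities have expectation $O(\varepsilon_0)$:

- the distance $\mathrm{TV}(\pi_*\hat\mu_v,\hat\mu_{v'})$;
- the probability that $x\sim\hat\mu_v$ differs from the lift of $\pi x$;
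- the probability that $x\sim\hat\mu_v$ violates some check.

Choose a uniform base point $o$ and a label $\rho_0\sim\hat\mu_o$. For a point $t$, put $u_k=(t_1,\dots,t_k,o_{k+1},\dots,o_m)$. Let $l_k$ be the line in direction $k$ through $u_{k-1}$ and $u_k$. Define
$$\rho_k=g_{l_k,u_{k-1}}(\rho_{k-1})|_{u_k},\qquad\rho(t)=\rho_m.$$
For uniform $t$, every arrow used here is uniform. Hence, given $o$ and $t$, the law of $\rho_k$ is within expected distance $O(m\varepsilon_0)$ of $\hat\mu_{u_k}$. The same holds for its lift to the line in any prescribed direction, compared with that line's distribution.

**Step 4: Agreement.** Fix $j$, and obtain $t'$ from $t$ by resampling coordinate $j$. Define $u'_k$ and $\rho'_k$ from $t'$. For $k\ge j$, let $c_k$ be the line in direction $j$ through $u_k$ and $u'_k$. Consider the events
$$\mathcal E_k:\qquad g_{c_k,u_k}(\rho_k)|_{u'_k}=\rho'_k.$$
The labels $\rho_j$ and $\rho'_j$ are images of a single label of $c_j$. The lift recovers that label except with probability $O(m\varepsilon_0)$. This bounds the failure probability of $\mathcal E_j$.

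To pass from $k$ to $k+1$, let $P$ be the plane in directions $j$ and $k+1$ through $u_k$. It contains the square with corners $u_k,u'_k,u_{k+1},u'_{k+1}$. Couple $\rho_k$ with $x\sim\hat\mu_P$ so that $x|_{u_k}=\rho_k$, except with probability $O(m\varepsilon_0)$.

For each corner $u$ and incident side $l$ of the square, the flag $u\in l\subset P$ is uniform among those with its directions. Thus all eight identities $g_{l,u}(x|_u)=x|_l$ hold except with probability $O(\varepsilon_0)$.

Suppose the coupling succeeds, these identities hold, and $\mathcal E_k$ holds. Then $\rho'_k$, $\rho_{k+1}$ and $\rho'_{k+1}$ are all images of $x$, and $\mathcal E_{k+1}$ follows. Consequently, except with probability $O(m^2\varepsilon_0)$, the label $g_{c_m,t}(\rho(t))$ passes all its checks and maps to $\rho(t')$.

**Step 5: Conclusion.** Label each line by lifting $\rho(t)$ from one random point $t$ on it. Call an incidence $(l,t')$ *bad* if the label of $l$ violates a check or does not map to $\rho(t')$. The expected fraction of bad incidences is $O(m^2\varepsilon_0)$.

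On each axis, select a random seed from every residue class modulo $A$. This gives a copy of $[A]^m$ with the same expected fraction of bad incidences. Fix all random choices so that its fraction is $O(m^2\varepsilon_0)$.

The point labels now fill the grid of Step 1. A clause is satisfied unless one of its walks visits a point with a bad incidence. There are $O(m^3\varepsilon_0A^m)$ such points. So $O(m^4\varepsilon_0N')=o(N')$ clauses are violated, and the original formula is satisfiable. ∎

### 4.3 Width Reduction

Consider a system of width at most $L$ and degree at most $\Delta$. Let $B_t\in\mathbb F^{e\times A}$ give a $(2K,\varepsilon)$-sketch as in Lemma 4.3(2). We hash a label $z$ in one of two ways, filling unused positions with zeros.

- *Vector mode.* Fix a constant $r$ and put $A=\lceil L/r\rceil$. Cut $z$ into $z^1,\dots,z^r\in\mathbb F^A$. For $t\in[D]^r$, let $T_kz=B_{t_k}z^k$. Put $E=e$.
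- *Matrix mode.* Put $r=1$ and $A=\lceil\sqrt L\rceil$. Arrange $z$ as an $A\times A$ matrix $Z$. For $t\in[D]^2$, let $T_1z=B_{t_1}ZB_{t_2}^{\top}$. Put $E=e^2$.

In both modes, $R_t=\sum_kT_k$ takes values in $\mathbb F^E$.

**Proposition 4.5.** *Suppose $L^2\varepsilon$ is below a sufficiently small constant. One can efficiently replace every node by at most $F=(\Delta+1)(LD)^{O(1)}$ nodes so that:*

1. *The new degree is at most $F$. The new width is at most $e+A+3$ in vector mode and $e^2+(e+1)A+3$ in matrix mode.*
2. *If the old system is satisfiable, so is the new one.*
3. *A $(K,\varepsilon)$-solution of the new system yields a $(K,O(L^2\varepsilon))$-solution of the old one, with no more absent nodes.*

**Proof idea.** Store only a register $\sigma+R_tz$ and a small part of $z$. In a sparse table, the register determines every bit of $z$. We can then change the linear map stored in the register one column at a time, without changing the decoded table. The initial content $\sigma$ is never verified. It becomes part of the tag.

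*Proof.* **Step 1: Construction.** The nodes replacing $v$ are *views*, meaning linear maps of $(\sigma,z)\in\mathbb F^E\times\mathbb F^{L_v}$. The label space of a view is its image. For a linear map $Q:\mathbb F^{L_v}\to\mathbb F^E$ and a set $I$ of at most three coordinates, write
$$[Q,I](\sigma,z)=(\sigma+Qz,\ z_I),\qquad[Q]=[Q,\emptyset].$$
These views are surjective and keep their standard coordinates.

Let $\mathcal Y$ contain all maps $R_{t'}$, and all maps $R_{t'}\pi$ for arrows $\pi$ leaving $v$. Include also their truncations, obtained by setting all columns after a given position to zero. In particular, $0\in\mathcal Y$.

For every $Y\in\mathcal Y$, seed $t$, subset $S\subseteq[r]$ and set $I$, put $P=Y+\sum_{k\in S}T_k$ and include the view $[P,I]$. For each $k\notin S$, also include auxiliary views. In vector mode, include
$$X=(\sigma+Pz,\ z^k,\ z_I).$$
In matrix mode, let $B^+$ be $B_{t_1}$ with any one standard unit row appended, and include
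$$X=(\sigma+Pz,\ ZB_{t_2}^{\top},\ z_I),\quad X'=(\sigma+Pz,\ B^+ZB_{t_2}^{\top},\ z_I),\quad X''=(\sigma+Pz,\ B^+Z,\ z_I).$$

Add an arrow between two views of $v$ whenever the first determines the second. For each old arrow $\pi:v\to v'$ and each $t$, add the identity arrow from the view $[R_t\pi]$ of $v$ to the view $[R_t]$ of $v'$. Copy each old check on coordinates $I$ to all views $[R_t,I]$.

This gives (1). Evaluating the views at $\sigma=0$ and a satisfying labeling gives (2).

For (3), declare $v$ present if all its views are present. Fix such a node.

**Step 2: Exposing a coordinate adds little weight.** The view $X$ does not depend on $t_k$. As $t_k$ varies, the arrows $X\to[P+T_k,I]$ form a sketch, applied column by column in matrix mode. Therefore
$$\mathbb E_{t_k}W(\mu_{[P+T_k,I]})\ge(1-2\varepsilon)W(\mu_X).\tag{2}$$
Similarly, $X''$ does not depend on $t_2$, and the arrows $X''\to X'$ form a sketch applied row by row. So $\mathbb E_{t_2}W(\mu_{X'})\ge(1-2\varepsilon)W(\mu_{X''})$. Along any arrow, weight increases by a factor of at most $1+\varepsilon$.

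Let $|I|\le2$, and let $i$ be a coordinate in part $k$. In vector mode, $X$ determines $[P+T_k,I\cup\{i\}]$. In matrix mode, choose $B^+$ to expose the row containing $i$. Then $X$ determines $X'$, and $X''$ determines $[P+T_1,I\cup\{i\}]$.

Take $S=[r]\setminus\{k\}$ and average over all seeds. In both modes, for every $Y\in\mathcal Y$,
$$\mathbb E_tW(\mu_{[Y+R_t,I\cup\{i\}]})\le(1+O(\varepsilon))\,\mathbb E_tW(\mu_{[Y+R_t,I]}).\tag{3}$$

Put $a=\mathbb E_tW(\mu_{[R_t]})>0$. If $Y$ and $Y'$ differ only in column $i$, then $[Y+R_t,\{i\}]$ determines $[Y'+R_t]$. Induction over truncations, using $L\varepsilon=O(1)$, shows that all expectations in (3) are $O(a)$.

**Step 3: Decoding.** Let $Q=Y+R_t$, and let $g_I$ be the lift for the arrow $[Q,I]\to[Q]$. By (3) and Lemma 4.1,
$$\mathbb E_tW(g_{I*}\mu_{[Q]}-\mu_{[Q,I]})=O(\varepsilon a).$$
For a tag $\theta$ and a register value $\rho$, let $f(\theta,\rho)\in\mathbb F^{L_v}$ have as its $i$th bit the bit selected by $g_{\{i\}}$. Let $\lambda_Q$ be the pushforward of $\mu_{[Q]}$ under the injection
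$$(\theta,\rho)\longmapsto\big(\theta,\ \rho-Qf(\theta,\rho),\ f(\theta,\rho)\big).$$
This is a $K$-sparse table on triples $(\theta,\sigma,z)$. It has the same weight as $\mu_{[Q]}$, and $[Q]_*\lambda_Q=\mu_{[Q]}$.

If a table is pushed forward by two right inverses of the same map, the difference has exactly twice the weight on which they disagree. For $i\in I$, apply this to $g_{\{i\}}$ and the projection of $g_I$. Both pushforwards approximate $\mu_{[Q,\{i\}]}$, so the two maps disagree on expected weight $O(\varepsilon a)$. Since $|I|\le3$,
$$\mathbb E_tW\big([Q,I]_*\lambda_Q-\mu_{[Q,I]}\big)=O(\varepsilon a).\tag{4}$$

**Step 4: The decoded tables agree.** Let $Y,Y'\in\mathcal Y$ differ only in column $i$. Put $Q=Y+R_t$ and $Q'=Y'+R_t$. For each $j$, the views $[Q,\{i,j\}]$ and $[Q',\{i,j\}]$ determine each other. By (4), the pushforward of $\lambda_Q-\lambda_{Q'}$ under either one has expected weight $O(\varepsilon a)$.

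Together with the tag, $[Q,\{i\}]$ is injective on the support of each of the two tables. Each of its fibers thus contains at most two points of the combined support, and two distinct such points differ in some $z_j$. Hence
$$W(\lambda_Q-\lambda_{Q'})\le\sum_jW\big([Q,\{i,j\}]_*(\lambda_Q-\lambda_{Q'})\big).$$
Summing over truncations gives, with $\beta=L^2\varepsilon$,
$$\mathbb E_tW(\lambda_{Y+R_t}-\lambda_{R_t})=O(\beta a)\qquad(Y\in\mathcal Y).$$

Take $Y=R_{t'}$, and then exchange $t$ and $t'$. Comparing both tables with $\lambda_{R_t+R_{t'}}$ gives $\mathbb E_{t,t'}W(\lambda_{R_t}-\lambda_{R_{t'}})=O(\beta a)$. Fix a $t'$ for which the conditional expectation satisfies this bound, and set $\lambda=\lambda_{R_{t'}}$. Then $W(\lambda)\ge a/2$, and for every $Y\in\mathcal Y$,
$$\mathbb E_tW\big(\mu_{[Y+R_t]}-[Y+R_t]_*\lambda\big)=O(\beta a).\tag{5}$$

**Step 5: Removing the hash.** For a view $V$, define the residual $\nu_V=\mu_V-V_*\lambda$. Residuals are $2K$-sparse, and they have the same discrepancies along arrows as the tables $\mu_V$.

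Let $P=Y+T_1+\dots+T_{k-1}$ and $I=\emptyset$. The auxiliary view $X$ determines $[P]$, and $\nu_X$ does not depend on $t_k$. Thus
$$W(\nu_{[P]})\le W(\nu_X)+\varepsilon W(\mu_X),\qquad\mathbb E_{t_k}W(\nu_{[P+T_k]})\ge(1-\varepsilon)W(\nu_X)-\varepsilon W(\mu_X).$$
Apply these inequalities for $k=r,\dots,1$, starting from (5). By (2), all the tables $\mu_V$ involved have expected weight $O(a)$. We obtain
$$W(\mu_{[Y]}-[Y]_*\lambda)=O(\beta a),\qquad W(\mu_{[Y]})=O(a)\qquad(Y\in\mathcal Y).\tag{6}$$

**Step 6: Conclusion.** Give $v$ the table $\lambda_v=\lambda$, with tag set $\Theta\times\mathbb F^E$.

The view $[R_t,I]$ is injective on the support of $\lambda_{R_t}$. So (4) bounds the expected weight of $\lambda_{R_t}$ that violates a given check by $O(\varepsilon a)$. For $\lambda_v$, that weight is therefore $O(\beta)W(\lambda_v)$.

For an arrow $\pi:v\to v'$ between present nodes, let $\nu=\pi_*\lambda_v-\lambda_{v'}$. Combine (6) at $v$ with $Y=R_t\pi$, the identity arrow from Step 1, and (5) at $v'$ with $Y=0$. This gives
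$$\mathbb E_tW([R_t]_*\nu)=O(\beta)\big(W(\lambda_v)+W(\lambda_{v'})\big).$$
The map $[R_t]$ is a composition of $O(1)$ sketches with independent seeds, and $\nu$ is $2K$-sparse. So the same bound holds for $W(\nu)$. Since $W(\lambda_{v'})\le W(\lambda_v)+W(\nu)$ and $\beta$ is small, $W(\nu)=O(\beta)W(\lambda_v)$. ∎

### 4.4 The Gap Theorem

**Theorem 4.6.** *Fix rationals $C,\zeta>0$. A deterministic polynomial-time algorithm maps every sufficiently large 3-CNF with $N$ clauses to a rational subspace $V\subseteq\mathbb R\times\mathbb R^n$, where*
$$n=sM,\qquad s\le N^{1+\zeta},\qquad M=\lceil N^C\rceil,$$
*with the following properties.*

1. *If the formula is satisfiable, $V$ contains a vector $(1,u)$ with $u\in\{0,1\}^n$ having exactly $s$ ones.*
2. *Otherwise, every $(1,u)\in V$ has at least $N^{-\zeta}n$ coordinates with $|u_i|\ge N^{-\zeta}/M$.*

*Proof.* **Step 1: Shrinking the labels.** Choose a rational $\delta\in(0,1/4)$ with $4C\delta<\zeta$. Set $p=1-\delta$ and $K=\lceil N^{C(1-3\delta)}\rceil$. Start from Proposition 4.4, and let $L_1\ge\Lambda$ be a moderate bound on the width.

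Apply Proposition 4.5 repeatedly, dividing $\varepsilon$ by $L_1^3$ before each round. For $O(\log\Lambda)$ rounds, the quantities $1/\varepsilon$ and $D$, the degree, and the total growth factor all stay moderate. In particular, every round has $e\le(1+\delta)\log K+o(\Lambda)=O(\Lambda)$.

While the width $L$ exceeds $\Lambda^5$, matrix mode reduces it to at most $L^{3/4}$. This takes $O(\log\Lambda)$ rounds. Then use vector mode with $r=\lceil1+1/\delta\rceil$, which reduces $L$ to at most $e+L/r+4$. After another $O(\log\Lambda)$ rounds, the width is at most
$$(1+\delta)^2\log K+o(\Lambda)\le\log M.$$

The final system has $s=N^{1+o(1)}$ nodes. If the formula is unsatisfiable, then for the final value $\varepsilon=N^{-o(1)}$, every $(K,\varepsilon)$-solution has at least $N^{1-o(1)}$ absent nodes.

**Step 2: The subspace.** Use a variable $u_0$ and a block $u_v$ of $M$ variables for each node. A block lists the entries of a table, padded with zeros. Define $V$ by three kinds of equations:

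- every block sums to $u_0$;
- $\pi_*u_v=u_{v'}$ for every arrow;
- every entry violating a check is zero.

The point masses of a satisfying labeling prove (1).

**Step 3: Soundness.** Let $(1,u)\in V$, and put $\theta=(\varepsilon/(4M))^{1/p}$. For large $N$, we have $\theta\ge N^{-\zeta}/M$. Declare $v$ present if at most $K$ entries of $u_v$ have absolute value at least $\theta$. Let $\mu_v$ consist of those entries, with a single tag.

The discarded weight is at most $M\theta^p=\varepsilon/4$. Since $u_v$ sums to one, $W(\mu_v)\ge1/2$. Every arrow between present nodes has discrepancy at most $\varepsilon/2\le\varepsilon W(\mu_v)$. So this is a $(K,\varepsilon)$-solution.

If the formula is unsatisfiable, the absent nodes supply at least $N^{1-o(1)}K\ge N^{-\zeta}n$ coordinates of absolute value at least $\theta$. ∎

## 5 Binary Classification

### 5.1 The Optimal Running Time

Fix rationals $b,c>1$. Let $1/\eta$ tend to infinity through the integers, and put
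$$d=\lceil\eta^{-b}\rceil,\qquad\gamma=\eta^c,\qquad T=\min\{\eta d,\ (\eta/\gamma)^2\}.$$
A learner must succeed with probability at least $2/3$ on every distribution in dimension $d$ with $\mathrm{OPT}_\gamma\le\eta$.

**Theorem 5.1 (Optimal trade-off).**

1. *A halfspace with error at most $0.1$ can be learned in time $\exp(T^{1+o(1)})$.*
2. *Assume randomized ETH. For every $\delta\in(0,1)$, there is $\xi>0$ such that no learner running in time $\exp(T^{1-\delta})$ achieves error at most $1/2-\eta^\xi$ with a Boolean function of at most $\eta^{-\xi}$ affine halfspaces.*

**Proof idea.** Put a faint copy of the label in coordinate zero, add noise in a few random coordinates, and project onto $V$. A sparse vector in $V$ usually misses the noise and reads the label. If $V$ has no such vector, the noise hides the label from every low-dimensional subspace.

*Proof.* **Step 1: Upper bound.** Proposition 3.1 with $\lambda=\gamma/(260\eta)$ and $\epsilon=0.05$ takes time $\exp((\eta/\gamma)^{2+o(1)})$.

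The other bound uses the sampling argument of Kearns and Li [20]. A sample of size $O(d)$ avoids the errors of the best halfspace with probability $\exp(-O(\eta d))$. In that event, linear programming finds a consistent halfspace, which has error at most $\eta+0.05$ with probability at least $1/2$ by the VC bound. Repetition and validation take time $\mathrm{poly}(d)\exp(O(\eta d))$.

**Step 2: The distribution.** We may take $\delta$ rational. Put
$$\tau=\min\{b-1,\,2(c-1)\},\qquad\omega=\frac{1+\delta}{\tau},\qquad\zeta=\frac{\delta}{22},\qquad C=\omega+5\zeta.$$
Given a formula with $N$ clauses, apply Theorem 4.6 and set $\eta=1/\lceil N^\omega\rceil$. Then $T=O(N^{1+\delta})$. Also $n+1\le N^{\omega+1+7\zeta}\le d$, so we may work in $\mathbb R^{n+1}$.

Let $J=\lceil N^{3\zeta}\rceil$, and let $\kappa$ be the largest power of two not exceeding $N^{-2\zeta}/M$. Draw $y\in\{\pm1\}$, indices $i_1,\dots,i_J\in[n]$ and coefficients $g_1,\dots,g_J\in[-1,1]$, all uniformly and independently. With $\Pi_V$ the orthogonal projection onto $V$ and $\mathbf e_i$ the standard basis, put
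$$x=\frac1{J+1}\,\Pi_V\Big(y\kappa\,\mathbf e_0+\sum_{l=1}^Jg_l\,\mathbf e_{i_l}\Big).$$
Then $\|x\|_2\le1$.

**Step 3: Satisfiable formulas.** Let $w=(1,u)/\sqrt{s+1}$, with $u$ from Theorem 4.6(1). The sampled indices meet the support of $u$ with probability at most $J/M\le\eta$. Otherwise,
$$y\langle w,x\rangle=\frac{\kappa}{(J+1)\sqrt{s+1}}>N^{-C-1/2-6\zeta}=N^{-\omega-(1+\delta)/2}\ge\gamma.$$
Hence $\mathrm{OPT}_\gamma\le\eta$.

**Step 4: Unsatisfiable formulas.** Fix a function $h$ of $q\le N^\zeta$ affine halfspaces. Project their normals onto $V$, and let $U$ be the span of the projections. The value $h(x)$ depends only on the inner products $\langle w,x\rangle$ for $w\in U$.

Put $\theta=N^{-\zeta}/M$, and consider the sets
$$\{i\in[n]:|w_i|\ge\theta\},\qquad w\in U,\ w_0=1.$$
They are determined by the faces of an arrangement of at most $2n$ hyperplanes in dimension at most $q$. So there are at most $(4n+1)^q$ of them. Each has density at least $N^{-\zeta}$, by Theorem 4.6(2). The sampled indices meet all these sets, except with probability
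$$(4n+1)^q\exp(-JN^{-\zeta})\le\exp(-N^\zeta).$$

Fix indices that meet them all. By homogeneity, $|w_0|\le\theta^{-1}\max_l|w_{i_l}|$ for every $w\in U$. The Hahn–Banach theorem gives $a\in\mathbb R^J$ with $\|a\|_1\le1/\theta$ and $w_0=\sum_la_lw_{i_l}$ on $U$. Therefore
$$(J+1)\langle w,x\rangle=\sum_l(g_l+y\kappa a_l)\,w_{i_l}\qquad(w\in U).$$
The total variation distance between $g+\kappa a$ and $g-\kappa a$ is at most $\kappa\|a\|_1\le N^{-\zeta}$. It follows that
$$\mathrm{err}(h)\ge\tfrac12-\tfrac12N^{-\zeta}-\exp(-N^\zeta).$$

**Step 5: Conclusion.** Round each $g_l$ to the nearest multiple of $2^{-N}$. Examples are now rational and can be generated efficiently, and Step 3 is unaffected.

Given $y$ and the indices, each halfspace thresholds a linear form $\langle v,g\rangle$. If $v\ne0$, this form has density at most $1/(2\|v\|_\infty)$, and rounding moves it by at most $J2^{-N}\|v\|_\infty$. So rounding changes $h$ with probability at most $qJ2^{-N}$. For an unsatisfiable formula, every such $h$ still has error at least $1/2-N^{-\zeta}$.

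Set $\xi=\zeta/(2\omega)$, so that $\eta^\xi=\Theta(N^{-\zeta/2})$. Run the supposed learner within its time bound, and reject any output not of the permitted form. Estimate the error of its hypothesis on polynomially many fresh examples, and accept if the estimate is below $1/2-\eta^\xi/2$. This decides 3SAT with bounded error in time $\exp(O(N^{1-\delta^2}))$, contradicting randomized ETH. ∎

### 5.2 Approximation Ratios and Surrogate Losses

**Corollary 5.2.** *Fix $a\in(0,1)$ and let $\alpha=\gamma^{-a}$. For $\epsilon\ge\gamma^{O(1)}$, ratio $\alpha$ is achieved properly in time $\mathrm{poly}(d)\exp((\alpha\gamma)^{-2-o(1)})$. Under randomized ETH, for every $\delta>0$, no proper learner achieves it in time $\mathrm{poly}(d/\epsilon)\exp((\alpha\gamma)^{-2+\delta})$.*

*Proof.* The upper bound is Proposition 3.1. For the lower bound, take a rational $c\in(1,1/a)$, $b=2c-1$ and $\epsilon=0.1$. Then $\alpha\eta\to0$, so the learner eventually has error below $0.2$. For $c$ close enough to $1/a$,
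$$c(1-a)(2-\delta)<2(c-1).$$
Its running time is then at most $\exp(T^{1-\delta'})$ for some $\delta'>0$, contradicting Theorem 5.1. ∎

**Remark 5.3 (The cost of a small minimizability gap).** Let $\mathcal H$ be the linear hypothesis set. Suppose a surrogate $\ell$, convex or not, satisfies a linear $\mathcal H$-consistency bound as in [21]. Writing $\mathcal E_\ell$ for its risk and $\mathcal M_\ell(\mathcal H)$ for its minimizability gap, we have
$$\mathrm{err}(h)\le\mathrm{OPT}_\gamma+\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H).$$
Suppose also that $\mathcal M_\ell(\mathcal H)\le0.1$ whenever $\mathrm{OPT}_\gamma\le\eta$. Under randomized ETH, minimizing $\mathcal E_\ell$ to accuracy $0.1$ then requires time $\exp(T^{1-o(1)})$.

## 6 Related Work and Discussion

**Hardness of learning halfspaces.** Arora, Babai, Stern and Sweedyk [2] proved almost polynomial inapproximability for minimizing disagreements. Guruswami and Raghavendra [16] and Feldman, Gopalan, Khot and Ponnuswami [14] proved hardness of weak proper learning. The closest learning result is [12], whose tight lower bound concerns constant ratios. Theorem 5.1 gives the exponent at every polynomial noise rate, and it already holds for weak learning.

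**Comparison with coding and lattice problems.** Polynomial-factor NP-hardness for the closest vector and nearest codeword problems was proved in [22]. Song [25] reached the factor $n^{1-\epsilon}$ for binary nearest codeword. Hair and Sahai [18] reached $n^{1-\epsilon}$ for minimum distance over every field. The idea of encoding an assignment by indicator tables and decoding sparse solutions of linear constraints appears in [2, 22].

We use none of these results. Our application needs two further properties from Theorem 4.6. The bound $s\le N^{1+\zeta}$, for arbitrary $C$, gives the running-time exponent. The threshold $N^{-\zeta}/M$ gives the dependence on the margin.

**Origins of the techniques.** Umans [27] and Ta-Shma, Umans and Zuckerman [26] used dispersers and lossless condensers to prove inapproximability. The last step of Lemma 4.2 is the expander argument for restricted isometry in [7]. Routing a formula through a grid and testing axis-parallel lines are standard PCP techniques. Step 4 of Proposition 4.4 is a cone argument of the kind used for coboundary expansion [15]. Computing in a register with unknown initial contents is the idea behind catalytic computation [9, 10]. Section 3 combines perceptron updates with localization near the decision boundary, as in [1].

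**Improper learning.** Our lower bound restricts the output hypothesis. Unrestricted learners achieve ratio $\alpha$ in time $\exp(\tilde O(1/(\alpha\gamma)))$ ([8], as stated in [12]). Birnbaum and Shalev-Shwartz asked whether proper learners can match their bounds. Under randomized ETH, [12] answered no for constant $\alpha$, and Corollary 5.2 answers no for every $\alpha=\gamma^{-a}$ with $0<a<1$. We do not determine the optimal time for unrestricted learners. Strong lower bounds in that setting are known for kernel methods [11].

## 7 Conclusion

Under randomized ETH, properly learning a halfspace at noise rate $\eta$ takes time exponential in $\min\{\eta d,(\eta/\gamma)^2\}^{1\pm o(1)}$ throughout the polynomial regime. Two simple methods are optimal between them: guessing a clean sample, and guessing a coarse predictor before minimizing a smooth convex surrogate. No other choice of loss or optimizer improves the exponent.
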